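# Beyond Second-Order Bias: The Limits of Differences-in-Neighbors under a Known Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bernoulli experiment on a network of $N$ nodes and degree $d$, the Differences-in-Neighbors (DN) estimator leaves a second-order bias. The Horvitz–Thompson estimator removes it, with variance exponential in $d$. We determine how far this trade-off can be improved when each outcome is a known increasing function (the link) of a bounded linear index, with unknown node-specific intercepts and slopes. For every continuous link, best polynomial approximation determines the minimax variance of unbiased estimation up to a factor $O(d^3)$. For multiplicative outcomes on $d$-regular graphs this variance is $e^{\Theta(d^{1/3})}/N$, and we find the constant in the exponent. For multiplicative outcomes with fixed interference strength and all degrees of order $\log^\gamma N$, $\gamma\ge1$, the minimax mean squared error is $N^{-\min\{1,\,2/(\gamma-1)\}+o(1)}$. The best rate for estimators linear in the outcomes, which include DN of every order, is $N^{-2/(\gamma+1)+o(1)}$. If standard Gaussian noise is added to the outcomes, the slower rate becomes minimax and higher-order DN attains it.

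## 1 Introduction

An A/B test on a network rarely exposes any unit to a fully treated neighborhood. Estimating the average treatment effect (ATE) of a full launch therefore requires extrapolation. Peng, Ye and Zheng [1] extrapolate by a first-order Taylor expansion in the treatment probabilities. The resulting DN estimator has second-order bias and variance polynomial in the degree. Keeping more terms gives a sequence of estimators that ends at Horvitz–Thompson (HT).

Every estimator in this sequence is a weighted sum of the outcomes, and such a sum can miss useful structure. In the multiplicative model, one of the main examples of [1], an outcome contains interactions of every order, but its logarithm contains none. Running DN on logarithms does not solve the problem: when effects vary across nodes, the average effect on the log scale does not determine the ATE.

We show how to use the logarithm, or any known inverse link, to reduce variance without changing the estimand. We then prove matching lower bounds.

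### 1.1 Contributions

Our results concern independent treatment assignment and a known link, with node-specific intercepts and slopes. Outcomes are observed exactly unless we say otherwise.

**1. The same bias at lower variance.** We construct link-adjusted DN (LDN). At every order it has the same expectation as DN of that order. In its $k$th term, the outcome is replaced by the residual of a polynomial approximation to the link.

**2. The price of zero bias.** Full-order LDN is unbiased. For every graph and every continuous increasing link, its worst-case variance is within a factor $2(d+1)^3$ of the best unbiased estimator's (Theorem 1). For multiplicative outcomes this replaces $2^d$ by $e^{\Theta(d^{1/3})}$.

**3. Minimax rates for multiplicative outcomes.** On graphs with comparable degrees $d=N^{o(1)}$, we determine the minimax risk up to a factor $N^{o(1)}$, both over all estimators and over linear ones (Theorem 2). At degree $\log^3N$ and fixed interference strength, these are $N^{-1+o(1)}$ and $N^{-1/2+o(1)}$. Additive Gaussian noise closes the gap.

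**4. Links with only two derivatives.** Suppose the interference strength $\delta$ is fixed, and degrees are comparable and lie between $\log^{1+\Omega(1)}N$ and $N^{o(1)}$. Over links with bounded second derivative, the worst-case minimax root mean squared error is of order $\delta^2(\log d/\log N)^2$. For linear estimators it is of order $\delta^2$, which DN already attains (Theorem 3).

### 1.2 Related literature

**Low-order estimators.** The closest work is [1], which gives upper bounds for DN and indicates the higher-order versions. Their weights are essentially those of Cortez-Rodriguez, Eichhorn and Yu [2], whose bias under misspecification is studied in [3]. The minimax lower bound in [2] is for interactions of bounded order and does not grow with $d$. Wang and Li [4] reduce variance using covariates. For variance estimation they also use the fact that products of low-order outcomes have low order, and our adjustment rests on the same fact.

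**Minimax theory.** Kandiros, Harshaw and Sävje [6] and Karwa and Airoldi [7] bound minimax risks when outcomes at different exposures are unrelated. Delarue and Lobel [8] optimize over estimators that weight an outcome by its own treatment alone. These frameworks do not capture the nonlinear constraint imposed by a link. The conflict graph design [5] gives unbiased estimation with variance $O(d^2/N)$ under arbitrary neighborhood interference. Our lower bounds therefore describe the designs of [1], and do not extend to all designs.

**Polynomial approximation and random coefficients.** Pairing polynomial estimators with moment-matching priors is due to Lepski, Nemirovski and Spokoiny [9] and Cai and Low [10]. We also use the Hermite bound for Gaussian mixtures from [10, 11]. Our hard instances are random-coefficient regressions [12]. Gaillac and Gautier [13] study density estimation in such models when regressors have limited variation. Here the regressor's variation shrinks like $d^{-1/2}$, and each node has its own vector of slopes.

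## 2 Problem Formulation

### 2.1 Experimentation under network interference

Node $i\in[N]$ of a known undirected graph has neighborhood $\mathcal N_i\not\ni i$ of size $d_i\le d$. We call the graph *nearly regular* if $d_i\ge d/4>0$ for all $i$.

Treatments $z_i$ are independent Bernoulli$(p)$. By relabeling, assume $p\le1/2$, and put $\kappa=(1-p)/p$. We observe $z$ and $Y_i=f_i(z)$, and wish to estimate
$$\mathrm{ATE}=\frac1N\sum_i\big(f_i(\mathbf 1)-f_i(\mathbf 0)\big).$$

### 2.2 Outcome model

Fix $0<\delta\le B$ and a known, continuous, strictly increasing link $g:[-B,B]\to\mathbb R$.

**Assumption 1.** For each node $i$ there are unknown numbers $a_i^s,b_{ij}^s$, for $s\in\{0,1\}$, such that
$$f_i(z)=g(X_i),\qquad X_i=a_i^{z_i}+\sum_{j\in\mathcal N_i}b_{ij}^{z_i}z_j,\qquad \sum_j|b_{ij}^s|\le\delta,$$
and $|X_i|\le B$ for every $z$.

We write $f_i^s$ for the outcome function when $z_i=s$. The index $X_i=g^{-1}(Y_i)$ is observed. Note that $\delta$ bounds the *total* influence of a node's neighbors.

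**Multiplicative outcomes.** The choice $g=\exp$ covers the model $c_0\prod_j(1+\delta c_{ij}z_j/d_i)$ of [1] whenever all factors are positive, for suitable values of our $B$ and $\delta$. We also let the baseline $c_0$ vary across nodes. Our lower bounds use this freedom and are not claimed for a common baseline.

**Risks.** Let
$$R=\inf_T\sup_f\mathbb E(T-\mathrm{ATE})^2,$$
where $T$ ranges over measurable functions of $(z,Y)$ and $f$ over models satisfying Assumption 1. We use four variants:

- $R_{\rm lin}$ restricts to *linear* estimators $T=w_0(z)+\sum_iw_i(z)Y_i$.
- $V$ restricts to estimators that are unbiased for every such $f$.
- $V_{\rm lin}$ imposes both restrictions.
- $R_{\rm noise}$ is the unrestricted risk when each $Y_i$ is observed with independent additive $N(0,1)$ noise.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $B$ and may change from line to line.

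### 2.3 Polynomial approximation

For $k\ge1$, let $E_k(h;I)$ be the uniform distance on an interval $I$ from a continuous $h$ to the polynomials of degree **less than** $k$. Write $E_k=E_k(g;[-B,B])$, and let $P_k$ attain it. Then $P_1$ is constant and $E_1=(g(B)-g(-B))/2$. By convention, $P_0=P_1$ and $E_0=E_1$.

We use four classical facts [14].

- **(A1)** If $E_k(h;I)>0$, there is a finitely supported signed measure $\nu$ on $I$, of total variation one, that annihilates polynomials of degree less than $k$ and has $\int h\,d\nu=E_k(h;I)$.
- **(A2)** $E_k(\exp;[-v,v])=2e^{\xi}(v/2)^k/k!$ for some $|\xi|\le v$.
- **(A3)** On $[-1,1]$, $E_k(|x|^3)\ge ck^{-3}$ (Bernstein), and $E_{k+1}(h)\le CE_k(h')/k$ for $h\in C^1$ (Jackson). Hence $E_k(x|x|;[-v,v])\ge cv^2/k^2$. These constants are absolute.
- **(A4)** If $\zeta\in L^1(\mathbb R)$ has Fourier transform supported in $[-\Omega,\Omega]$, then $\|\zeta^{(m)}\|_1\le\Omega^m\|\zeta\|_1$.

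## 3 The Link-Adjusted DN Estimator

**Higher-order DN.** Put $\pi_1=p$ and $\pi_0=1-p$, and define
$$\eta_i=\frac{z_i}p-\frac{1-z_i}{1-p},\qquad \sigma_{ij}=\frac{\mathbf 1\{z_j=z_i\}}{\pi_{z_i}}-1,\qquad W_{ik}=\sum_{U\subseteq\mathcal N_i,\ |U|=k}\ \prod_{j\in U}\sigma_{ij}.$$
DN of order $K$ is
$$\mathrm{DN}_K=\frac1N\sum_i\eta_i\sum_{k=0}^KW_{ik}Y_i .$$
Orders $0$, $1$ and $d$ give difference-in-means, the DN estimator of [1], and HT. We write $\mathrm{DN}_K[h]$ and $\mathrm{ATE}[h]$ when each outcome $g(X_i)$ is replaced by $h(X_i)$.

**Link adjustment.** The weight $W_{ik}$ detects interactions among $k$ neighbors. A polynomial in $X_i$ of degree less than $k$ has no such interactions, so subtracting it causes no bias. We therefore define
$$\mathrm{LDN}_K=\frac1N\sum_i\eta_i\sum_{k=0}^KW_{ik}\Big(Y_i-P_k\big(g^{-1}(Y_i)\big)\Big).$$
For $K=1$ this is DN with centered outcomes. The $W_{ik}$ are the coefficients of $\prod_j(1+t\sigma_{ij})$, so they take $O(dK)$ operations per node.

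### 3.1 Summary of guarantees

The table gives our results for multiplicative outcomes with $p=1/2$ and fixed $\delta$.

| Estimators | Minimax unbiased variance, $d$-regular graph | Minimax MSE, degrees of order $\log^\gamma N$, $\gamma\ge1$ |
|---|---|---|
| Linear | $2^{d+O(\log d)}/N$ (HT) | $N^{-2/(\gamma+1)+o(1)}$ ($\mathrm{DN}_K$) |
| All | $e^{3(B^2d/4)^{1/3}+O(\log d)}/N$ ($\mathrm{LDN}_d$) | $N^{-\min\{1,2/(\gamma-1)\}+o(1)}$ ($\mathrm{LDN}_K$) |

### 3.2 Bias and variance

**Lemma 1.** Under Assumption 1:

(a) $\mathbb E\,\mathrm{LDN}_K=\mathbb E\,\mathrm{DN}_K$, and both equal the ATE when $K\ge d$.

(b) If $h^{(K)}$ is $H$-Lipschitz on $[-B,B]$, then $|\mathbb E\,\mathrm{DN}_K[h]-\mathrm{ATE}[h]|\le2H\delta^{K+1}/(K+1)!$.

(c) We have
$$\mathrm{Var}(\mathrm{LDN}_K)\le\frac{2(d+1)}{pN^2}\sum_i\Big(\sum_{k=0}^K\sqrt{\tbinom{d_i}k\kappa^k}\;E_k\Big)^2 .$$
The same bound holds for $\mathrm{DN}_K[h]$ with each $E_k$ replaced by $\sup_{[-B,B]}|h|$.

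*Proof.* Given $z_i=s$, the $\sigma_{ij}$ are independent and centered, with variance $(1-\pi_s)/\pi_s\le\kappa$. The index $X_i$ is affine in them. For $k\ge1$, each monomial of $P_k(X_i)$ omits an element of any $k$-set $U$. Hence $\mathbb E[W_{ik}P_k(X_i)\mid z_i]=0$. Together with $\mathbb E\eta_i=0$, this gives the equality of expectations.

Next define
$$F(t)=\sum_kt^k\,\mathbb E[W_{ik}h(X_i)\mid z_i=s]=\mathbb E\Big[h(X_i)\prod_j(1+t\sigma_{ij})\Bigm|z_i=s\Big].$$
For $t\in[0,1]$, this is the mean of $h(X_i)$ when each neighbor independently receives $s$ with probability $\pi_s+t(1-\pi_s)$. So $F(1)$ is the value under global assignment $s$. The estimator $\mathrm{DN}_K[h]$ estimates without bias the degree-$K$ Taylor polynomial of $F$ at $0$, evaluated at $1$. Since $\deg F\le d$, part (a) follows.

The derivative $F^{(K+1)}(t)$ is $\pm(1-\pi_s)^{K+1}$ times a sum of expected mixed differences of $h(X_i)$, one for each ordered tuple of distinct neighbors $j_1,\dots,j_{K+1}$. Each difference is at most $H\prod_m|b^s_{ij_m}|$ in absolute value. Thus $|F^{(K+1)}|\le H\delta^{K+1}$. Taylor's theorem, applied for both values of $s$, gives (b).

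For (c), write the estimator as $N^{-1}\sum_iS_i$. Orthogonality gives $\mathbb E[\eta_i^2W_{ik}^2]\le\frac2p\binom{d_i}k\kappa^k$. By Minkowski's inequality, $\mathbb ES_i^2$ is at most $2/p$ times the squared sum in the statement.

Now expand each $S_i$ in the orthonormal product basis of functions of $z$, indexed by subsets of $[N]$. A nonempty subset occurs in at most $d+1$ of the $S_i$. Cauchy–Schwarz on each coefficient gives $\mathrm{Var}\sum_iS_i\le(d+1)\sum_i\mathrm{Var}\,S_i$. ∎

### 3.3 The price of zero bias

Define
$$\Lambda(m)=\max_{0\le k\le m}\binom mk\kappa^kE_k^2 .$$

**Theorem 1.** For every graph, every link as in Section 2.2, and every $\delta\in(0,B]$,
$$\frac1{pN^2}\sum_i\Lambda(d_i)\ \le\ V\ \le\ \frac{2(d+1)^3}{pN^2}\sum_i\Lambda(d_i).$$
The upper bound is achieved by $\mathrm{LDN}_d$. If $g$ is not a polynomial, then
$$V_{\rm lin}\ge\frac{E_1^2}{pN^2}\sum_ip^{-d_i}.$$

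**Corollary 1.** For $g=\exp$ on a $d$-regular graph, as $d\to\infty$,
$$\log(NV)=3(\kappa B^2d/4)^{1/3}+O(\log d),\qquad \log(NV_{\rm lin})=d\log(1/p)+O(\log d).$$

*Proof.* Put $m=(\kappa B^2d/4)^{1/3}$. By (A2), $\binom dk\kappa^kE_k^2\le C(m^k/k!)^3\le Ce^{3m}$. At $k=\lceil m\rceil$ we have $\binom dk\ge(1-k^2/d)\,d^k/k!$ and $m^k/k!\ge ce^m/\sqrt m$. This gives the first formula. The second follows from Theorem 1 and from Lemma 1(c) for $\mathrm{DN}_d$, using $\sum_k\binom dk\kappa^k=p^{-d}$. ∎

To see the scale, take $B=1$, $p=1/2$, and $d=20$, the degree used in the synthetic experiments of [1]. The inner sum in Lemma 1(c) is about $6.4$ for centered DN and $12.3$ for unbiased $\mathrm{LDN}_d$. The corresponding quantity for HT, $E_12^{d/2}$, is about $1200$. In this example, removing all bias roughly doubles the bound on DN's standard deviation.

### 3.4 Proof of Theorem 1

The upper bound follows from Lemma 1. For the lower bound, we show that every unbiased estimator contains terms of the LDN form.

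**Step 1: reduce to one node.** Let $T(z,X)$ be unbiased, with variance at most $V_T<\infty$ under every model. If each $X_i$ is a constant that does not depend on $z$, the ATE is zero. Hence $\mathbb E_zT(z,a)^2\le V_T$ for all $a\in[-B,B]^N$. In particular, $T$ is bounded.

Draw $A_i\sim\mu_i$ independently, where the absolutely continuous laws $\mu_i$ on $[-B,B]$ are chosen in Step 3. Let $T_i(z,x)$ be the mean of $T(z,A)$ over $A_{-i}$, with $A_i$ set to $x$. For fixed $z$, the centered variables $T_i(z,A_i)$ are mutually orthogonal projections of $T(z,A)$. Therefore
$$V_T\ge\sum_i\mathbb E_z\mathrm{Var}_{A_i}T_i(z,A_i).$$

Put $\sigma_j=z_j/p-1$ and $\sigma_U=\prod_{j\in U}\sigma_j$. For $U\subseteq\mathcal N_i$, define
$$\phi_{iU}(x)=N\,\mathbb E_z[z_i\sigma_UT_i(z,x)].$$
The functions $z_i\sigma_U/\sqrt{p\kappa^{|U|}}$ are orthonormal, so Bessel's inequality gives
$$V_T\ge\frac1{pN^2}\sum_i\sum_{U\subseteq\mathcal N_i}\kappa^{-|U|}\,\mathrm{Var}\,\phi_{iU}(A_i).\tag{1}$$

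**Step 2: unbiasedness determines $\phi_{iU}$ up to a polynomial.** Give each node $l\ne i$ the constant index $A_l$. Give node $i$ the index $0$ under control and $a+\sum_{j\in\mathcal N_i}\beta_j\sigma_j$ under treatment. This satisfies Assumption 1 when $a$ lies in a compact subset of $(-B,B)$ and $\beta$ is small enough. Averaging the unbiasedness identity over $A_{-i}$ yields
$$N\,\mathbb E_z\Big[z_iT_i\Big(z,a+\sum_j\beta_j\sigma_j\Big)\Big]=g\Big(a+\kappa\sum_j\beta_j\Big)+C_i,$$
where $C_i$ does not depend on $(a,\beta)$. Setting $\beta=0$ gives $\phi_{i\emptyset}=g+C_i$.

Multiply by $\psi(a)$, for $\psi\in C_c^\infty(-B,B)$, integrate over $a$, and change variables:
$$N\,\mathbb E_z\Big[z_i\!\int T_i(z,x)\,\psi\Big(x-\sum_j\beta_j\sigma_j\Big)dx\Big]=\int g(x)\,\psi\Big(x-\kappa\sum_j\beta_j\Big)dx+C_i\!\int\psi .$$
For $|U|=k\ge1$, differentiate once in each $\beta_j$ with $j\in U$, at $\beta=0$. We obtain $\int(\phi_{iU}-\kappa^kg)\psi^{(k)}=0$ for all $\psi$. So the $k$th distributional derivative of $\phi_{iU}-\kappa^kg$ vanishes. For every $U$ there is thus a polynomial $P_{iU}$ with
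$$\phi_{iU}=\kappa^{|U|}(g-P_{iU})\ \text{ a.e.},\qquad\deg P_{iU}<\max\{|U|,1\}.\tag{2}$$

**Step 3: choose $\mu_i$.** Let $k$ attain $\Lambda(d_i)$, so that $E_k>0$, and put $k'=\max\{k,1\}$. Take $\nu$ from (A1) for $E_{k'}$. By Cauchy–Schwarz, $\int(g-P)^2d|\nu|\ge E_k^2$ whenever $\deg P<k'$.

Obtain $\mu_i$ by spreading each atom of $|\nu|$ over a short interval. The measure $|\nu|$ has more than $k'$ atoms, so the Gram matrix of $1,\dots,x^{k'-1}$ is nonsingular. The least-squares error therefore converges as the intervals shrink.

By (2), each of the $\binom{d_i}k$ sets of size $k$ then contributes at least $\kappa^kE_k^2-o(1)$ to the sum in (1). This proves the bound on $V$.

**Linear estimators.** If $T$ is linear, then $\phi_{iU}=\alpha g+\alpha'$ for constants $\alpha,\alpha'$. When $g$ is not a polynomial, (2) forces $\alpha=\kappa^{|U|}$. Let $\mu_i$ approach the uniform law on $\{-B,B\}$, so that $\mathrm{Var}\,g(A_i)\to E_1^2$. The claim follows from (1), since $\sum_U\kappa^{|U|}=p^{-d_i}$. ∎

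## 4 Clustering with LDN

Suppose each cluster of a fixed partition receives an independent Bernoulli$(p)$ treatment. Let $m_i\le d_C$ count the clusters, other than its own, that contain a neighbor of $i$. Let $D$ be the largest number of nodes that lie in or are adjacent to a single cluster. Define LDN with one variable $\sigma_{ij}$ per neighboring cluster.

**Corollary 2.** Under this design,
$$\frac1{pN^2}\sum_i\Lambda(m_i)\le V\le\frac{2D(d_C+1)^2}{pN^2}\sum_i\Lambda(m_i).$$

*Proof.* Given the treatment of its own cluster, $X_i$ is affine in $m_i$ independent treatments. Each cluster's treatment enters at most $D$ summands. Lemma 1 therefore holds with $m_i$ in place of $d_i$ and $D$ in place of $d+1$. For the lower bound, repeat Section 3.4 with one neighbor from each neighboring cluster. ∎

For multiplicative outcomes and $p=1/2$, the factor $2^{d_C}$ paid by clustered HT thus falls to $e^{O(d_C^{1/3})}$.

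## 5 Small-World Networks: Minimax Analysis

We return to unit-level randomization and allow bias. The small-world analysis in [1] takes the mean degree $\bar d$ to be a power of $\log N$. If $\bar d/\log N\to\infty$, a Chernoff bound places all Watts–Strogatz degrees in $[\bar d/2,2\bar d]$ with high probability. These graphs are then nearly regular, which is the only property we use.

### 5.1 Multiplicative outcomes

Define
$$\Psi=\max_{k\ge0}\min\Big\{\frac{\delta^{2k}}{k!^2},\ \frac{d^k}{k!^3\,N}\Big\},\qquad\Psi_{\rm lin}=\max_{k\ge0}\min\Big\{\frac{\delta^{2k}}{k!^2},\ \frac{d^k}{k!\,N}\Big\}.$$
Each minimum compares the cost of omitting the $k$th Taylor term with the cost of estimating it. Link adjustment divides the second cost by $k!^2$.

**Theorem 2.** Let $g=\exp$ and $\ell=\log N/\log\log N$. For $N\ge N_0(p,B)$, every nearly regular graph, and every $\delta\in(0,B]$,
$$e^{-C\ell}\,\Psi\le R\le d\,e^{C\ell}\,\Psi,\qquad e^{-C\ell}\,\Psi_{\rm lin}\le R_{\rm lin},\,R_{\rm noise}\le d\,e^{C\ell}\,\Psi_{\rm lin}.$$
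For suitable orders $K$, the first upper bound is achieved by $\mathrm{LDN}_K$ and the other two by $\mathrm{DN}_K$.

The proof is in Appendix A.2.

**Corollary 3.** In the setting of Theorem 2, fix $\delta$ and $\gamma\ge1$, and let $d=(\log N)^{\gamma+o(1)}$. Then
$$R=\begin{cases}N^{-1+o(1)},&\gamma\le3,\\ N^{-2/(\gamma-1)+o(1)},&\gamma>3,\end{cases}\qquad R_{\rm lin},\,R_{\rm noise}=N^{-2/(\gamma+1)+o(1)}.$$

*Proof.* Terms with $k>2\ell$ are smaller than the $k=0$ term. For $k=t\ell$, uniformly in $t\in[0,2]$, we have $k!=N^{t+o(1)}$, $d^k=N^{\gamma t+o(1)}$ and $\delta^k=N^{o(1)}$. The exponents of $\Psi$ and $\Psi_{\rm lin}$ are therefore
$$\max_t\min\{-2t,(\gamma-3)t-1\}\quad\text{and}\quad\max_t\min\{-2t,(\gamma-1)t-1\}.$$
The first maximum is attained at $t=0$ if $\gamma\le3$, and at $t=1/(\gamma-1)$ otherwise. The second is attained at $t=1/(\gamma+1)$. ∎

With exactly observed outcomes, all linear estimators thus lose a power of $N$ for every $\gamma>1$. The type of noise matters. Bounded node-specific noise on the log scale is absorbed by the intercepts, and the gain survives. Under additive Gaussian noise, no estimator improves on the exponent of higher-order DN.

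### 5.2 Links with two derivatives

The bias bound of [1] uses only second derivatives. When the link is known, this much smoothness already allows an improvement.

**Theorem 3.** Fix $p$, $B$, $\delta\in(0,B]$, $L>0$ and $\gamma>1$. Consider a sequence of nearly regular graphs with $\log^\gamma N\le d\le N^{o(1)}$.

(a) For each fixed link with $L$-Lipschitz derivative and all large $N$,
$$\sqrt R\le CL\delta^2\Big(\frac{\log d}{\log N}\Big)^2,\qquad\sqrt{R_{\rm lin}}\le CL\delta^2 .$$

(b) For $g(x)=x+Lx|x|/2$ and all large $N$,
$$\sqrt R\ge cL\delta^2\Big(\frac{\log d}{\log N}\Big)^2,\qquad\sqrt{R_{\rm lin}}\ge cL\delta^2 .$$

Here $C$ is absolute and $c$ depends only on $\gamma$.

For the link in (b), the ATE can be estimated uniformly consistently, but not by a linear estimator. Raising the order of DN gains at most a constant factor. The optimal estimator first replaces the link by a band-limited approximation and then applies DN of growing order. The proof is in Appendix A.3.

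## A Proofs

### A.1 Two lower-bound lemmas

Throughout the appendix the graph is nearly regular, $v=\delta/4$, and
$$x_i=\frac1{d_i}\sum_{j\in\mathcal N_i}\frac{z_j-p}{1-p}\in[-1,1].$$
Under global treatment, $x_i=1$. In the experiment, Hoeffding's inequality gives
$$\Pr(|x_i|>t)\le2e^{-dt^2/8},\qquad\mathbb Ex_i^{2k}\le2\,k!\,(8/d)^k.\tag{3}$$

Our instances have $f_i^0=g(0)$ and $f_i^1=g(\alpha_i+\beta_ix_i)$. Call $(\alpha,\beta)$ *admissible* if $|\beta|\le2v$ and $|\alpha+\beta x|\le B$ for $|x|\le1$. Admissible pairs satisfy Assumption 1, and even have $|b_{ij}^1|\le\delta/d_i$.

**Lemma 2.** Let $Q_\pm$ be laws on admissible pairs. Let $q_\pm^x$ be the resulting law of a treated node's observation when $x_i=x$. If $\sum_i\mathbb E\,\chi^2(q_+^{x_i}\|q_-^{x_i})\le1$, then
$$R\ge\frac{\Delta^2}{96e},\qquad\Delta=\mathbb E_{Q_+}g(\alpha+\beta)-\mathbb E_{Q_-}g(\alpha+\beta).$$
The same holds for $R_{\rm noise}$ when $q_\pm^x$ include the noise.

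*Proof.* Draw the pairs independently across nodes from $Q_\pm$. Given $z$, the observations are independent. The Kullback–Leibler divergence between the two laws of the data is therefore at most $1$. By the Bretagnolle–Huber inequality [15], the two error probabilities of any test sum to at least $1/(2e)$.

Let $m_\pm$ be the prior means of the ATE, so that $m_+-m_-=\Delta$. Every estimator then has $\max_\pm\mathbb E_\pm(T-m_\pm)^2\ge\Delta^2/(16e)$. The prior variance of the ATE is at most $E_1^2/N$. Hence
$$2R+2E_1^2/N\ge\Delta^2/(16e).$$

Separately, draw each $f_i^1$ as an independent constant, uniform on $\{g(-B),g(B)\}$. The values at untreated nodes are unobserved, so the Bayes risk gives
$$R\ge(1-p)E_1^2/N\ge E_1^2/(2N).\tag{4}$$
Combining the two inequalities proves the lemma. Both arguments also apply with noise. ∎

**Lemma 3.** Let $k\ge1$, and let $(\lambda,r)$ be either $(0,B/4)$ or $(1,v)$. Let $\rho$ be the density of a sum of $k+2$ independent uniform variables on $[-r/(k+2),r/(k+2)]$. Let $\nu$ be a signed measure on $[-v,v]$, of total variation one, that annihilates polynomials of degree less than $k$. Then, for an absolute constant $c>0$,
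$$R\ge c\,\Big(\iint g\big((1-\lambda)a+u\big)\rho(a)\,da\,d\nu(u)\Big)^2\min\Big\{1,\ \frac{(c\,d\,r^2/v^2)^k}{k!\,N}\Big\}.$$

*Proof.* For $0<\theta\le1/2$, define $Q_\pm$ as an equal mixture of two components:

- $\beta=0$, with $\alpha$ uniform on $[-3r,3r]$;
- $(\alpha,\beta)=(a,u-\lambda a)$, with $a\sim\rho$ and $u\sim|\nu|\pm\theta\nu$ independent.

Since $v\le r\le B/4$, the pairs are admissible and the index lies in $[-3r,3r]$. The gap $\Delta$ equals $\theta$ times the double integral.

The density $\rho$ is $C^k$. Differentiating $k$ of its convolution factors shows that $\|\rho^{(k)}\|_\infty\le((k+2)/r)^{k+1}$.

Suppose first that $\lambda|x|\le1/2$. Both densities of the index are at least $1/(12r)$ on $[-3r,3r]$. Their difference at $y$ is
$$\frac\theta{1-\lambda x}\int\rho\Big(\frac{y-ux}{1-\lambda x}\Big)d\nu(u).$$
Expand the integrand in $u$. The terms of degree less than $k$ integrate to zero, so the difference has absolute value at most
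$$2\theta\,\frac{(2v|x|)^k}{k!}\Big(\frac{k+2}r\Big)^{k+1}\le\frac\theta r\Big(\frac{Cv|x|}r\Big)^k.$$
It follows that $\chi^2(q_+^x\|q_-^x)\le\theta^2(Cv|x|/r)^{2k}$.

If instead $\lambda|x|>1/2$, then $r=v$. Data processing gives $\chi^2\le4\theta^2/(1-\theta)\le8\theta^2$, so the same bound holds with a larger $C$.

By (3), the sum in Lemma 2 is at most $N\theta^2k!\,(Cv^2/(dr^2))^k$. Apply that lemma with
$$\theta^2=\frac14\min\Big\{1,\frac{(dr^2/(Cv^2))^k}{k!\,N}\Big\}.\qquad∎$$

### A.2 Proof of Theorem 2

Let $M=\lceil2\ell\rceil$, so that $M!=N^{2-o(1)}$. Write $\mathsf b_k=\delta^{2k}/k!^2$, and let $\mathsf v_k$ be the other entry of the minimum defining $\Psi$ or $\Psi_{\rm lin}$. For large $N$ and all $k>M$ we have $\mathsf b_k\le1/N$, which is the $k=0$ term. Both maxima are therefore attained at some $k\le M$.

**Upper bounds.** Let $K\in\{0,\dots,M\}$ be the least integer with $\mathsf b_{K+1}\le\mathsf v_{K+1}$, or $K=M$ if there is none. Then $\mathsf b_{K+1}$ and $\mathsf v_0,\dots,\mathsf v_K$ are all at most the corresponding maximum.

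Lemma 1(a,b) bounds the squared bias by $C\mathsf b_{K+1}$. Lemma 1(c) bounds the variance by $dC^M\max_{k\le K}\mathsf v_k$. For $\mathrm{LDN}_K$ this uses (A2), and for $\mathrm{DN}_K$ it uses $|Y_i|\le e^B$. This proves the upper bounds on $R$ and $R_{\rm lin}$.

**Comparing $R_{\rm noise}$ with $R_{\rm lin}$.** Noise raises the risk of a linear estimator by $\mathbb E\sum_{i\ge1}w_i^2$. Now let the noiseless outcomes be independent constants, uniform on $\{g(-B),g(B)\}$ and unaffected by treatment. The ATE is zero, and the average risk is at least $E_1^2\,\mathbb E\sum_{i\ge1}w_i^2$.

Noise therefore multiplies the worst-case risk of any linear estimator by at most $1+E_1^{-2}$. In particular, $R_{\rm noise}\le CR_{\rm lin}$. It remains to bound $R$ and $R_{\rm noise}$ from below.

**Lower bound on $R$.** Inequality (4) handles $k=0$. For $1\le k\le M$, take $\nu$ from (A1) for $\exp$ on $[-v,v]$. By (A2),
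$$\int e^u\,d\nu(u)\ge c^k\delta^k/k!.\tag{5}$$
Apply Lemma 3 with $(\lambda,r)=(0,B/4)$. The double integral factorizes, $\int e^a\rho(a)\,da\ge1$, and $r/v=B/\delta$. Hence
$$R\ge c^k\min\Big\{\frac{\delta^{2k}}{k!^2},\frac{d^k}{k!^3N}\Big\}.$$
Maximizing over $k\le M$ gives $R\ge c^M\Psi$.

**Lower bound on $R_{\rm noise}$.** Again (4) handles $k=0$. Fix $1\le k\le M$ and keep the same $\nu$. We build priors under which moments $2,\dots,M$ of the outcome agree exactly.

Take equally spaced points $y_0,\dots,y_M$ spanning $J=[e^{-B/2},e^{B/2}]$, with Lagrange basis polynomials $L_j$. Their product form gives
$$|L_j'(0)|\le\frac{(1+e^{B/2})^M(M/|J|)^M}{j!\,(M-j)!}\le C^M.$$
Let $\omega$ put signed mass $\tau L_j'(0)$ at $y_j$, where $\tau>0$ makes the total variation one. Then
$$\int P\,d\omega=\tau P'(0)\quad\text{whenever }\deg P\le M,\qquad c^M\le\tau\le e^B.$$

Under $Q_\pm$, draw $(y,u)$ from $|\omega\otimes\nu|\pm\theta\,\omega\otimes\nu$, with $0<\theta\le1$, and set $(\alpha,\beta)=(\log y,u)$. These pairs are admissible, and $\Delta=2\theta\tau\int e^u\,d\nu$.

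Fix $x\in[-1,1]$. Put $Y=ye^{ux}$ and $m=\mathbb E_-Y$, and let
$$\Delta_l=\mathbb E_+(Y-m)^l-\mathbb E_-(Y-m)^l.$$
Then $\Delta_0=0$ and $|\Delta_l|\le2\theta e^{Bl}$ for all $l$. For $1\le l\le M$,
$$\Delta_l=2\theta\tau\,l(-m)^{l-1}\int e^{ux}d\nu(u),\qquad\Big|\int e^{ux}d\nu(u)\Big|\le e^B\frac{(v|x|)^k}{k!}.$$

Let $\varphi$ be the standard normal density. Jensen's inequality gives $q_-^x(t)=\mathbb E_-\varphi(t-Y)\ge c\,\varphi(t-m)$. We also have the expansion
$$\varphi(t-Y)=\varphi(t-m)\sum_lH_l(t-m)\frac{(Y-m)^l}{l!},$$
where the Hermite polynomials $H_l$ are orthogonal under $\varphi$ with squared norms $l!$. Consequently,
$$\chi^2(q_+^x\|q_-^x)\le C\sum_l\frac{\Delta_l^2}{l!}\le C\theta^2\Big(\frac{(v|x|)^{2k}}{k!^2}+\frac{C^M}{M!}\Big).$$

By (3), and since $NC^M/M!\to0$, the sum in Lemma 2 is at most $N\theta^2(C\delta^2/d)^k/k!+1/2$ for large $N$. Take
$$\theta^2=\frac12\min\Big\{1,\frac{k!\,d^k}{N(C\delta^2)^k}\Big\}.$$
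Lemma 2 and (5) give
$$R_{\rm noise}\ge c^M\min\Big\{\frac{\delta^{2k}}{k!^2},\frac{d^k}{k!\,N}\Big\}.$$
Maximizing over $k\le M$ completes the proof. ∎

### A.3 Proof of Theorem 3

**Upper bounds.** By Lemma 1, $\mathrm{DN}_1$ has bias at most $L\delta^2$ and variance $N^{-1+o(1)}$. This bounds $R_{\rm lin}$.

For $R$, set
$$K=\Big\lfloor\frac{\log N}{4\log(\kappa d)}\Big\rfloor,\qquad\Omega=\frac{K+1}{e\delta}.$$
Then $K\to\infty$. Extend $g$ to $\mathbb R$ along its tangent lines at $\pm B$, so that $g'$ remains $L$-Lipschitz.

Let $\zeta$ be the probability density proportional to $(\sin(\Omega t/4)/t)^4$. It is even, has variance $C\Omega^{-2}$, and has Fourier transform supported in $[-\Omega,\Omega]$. Put $h=g*\zeta$. Taylor's theorem and (A4) give
$$\|h-g\|_\infty\le CL\Omega^{-2},\qquad\|h^{(K+1)}\|_\infty=\|g''*\zeta^{(K-1)}\|_\infty\le L\Omega^{K-1}.$$

By Lemma 1(b) and $(K+1)!\ge((K+1)/e)^{K+1}$, the bias of $\mathrm{DN}_K[h]$ for the ATE is at most
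$$2\|h-g\|_\infty+2L\Omega^{-2}\frac{(\Omega\delta)^{K+1}}{(K+1)!}\le CL\Omega^{-2}\le CL\delta^2\Big(\frac{\log d}{\log N}\Big)^2.$$
Since $(\kappa d)^K\le N^{1/4}$, Lemma 1(c) bounds its variance by $N^{-3/4+o(1)}$, which is negligible.

**Lower bound on $R$.** Apply Lemma 3 with $(\lambda,r)=(1,v)$, taking $\nu$ from (A1) for $g$ on $[-v,v]$. By (A3), for $k\ge2$,
$$R\ge c\,\frac{L^2\delta^4}{k^4}\min\Big\{1,\frac{(cd/k)^k}N\Big\}.$$
Choose $k=\big\lceil\frac{2\gamma}{\gamma-1}\cdot\frac{\log N}{\log d}\big\rceil$. For large $N$ we have $k\le\log N\le d^{1/\gamma}$, and so $cd/k\ge d^{(\gamma-1)/(2\gamma)}$. The minimum then equals $1$, which gives the claim.

**Lower bound on $R_{\rm lin}$.** Consider four models, indexed by $l=0,1,2,3$, in which every node has
$$f_i^0=g(0),\qquad f_i^1=g\big((l+1)v/2-vx_i\big).$$
All four are admissible. Assign them the weights $(s_0,\dots,s_3)=(1,-3,3,-1)$, which annihilate quadratics in $l$.

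When $x_i\le1/2$, all four arguments are nonnegative, and there $g$ equals the quadratic $t+Lt^2/2$. So on the event $\{\max_ix_i\le1/2\}$ we have $\sum_ls_lY_i^{(l)}=0$ for every $i$. Every linear estimator then satisfies $\sum_ls_lT^{(l)}=0$. By (3), this event has probability at least $1/2$ for large $N$.

At $x_i=1$ the arguments are $-v/2,\,0,\,v/2,\,v$. Only at the first does $g$ differ from the quadratic, and so $\sum_ls_l\mathrm{ATE}^{(l)}=-Lv^2/4$. Minkowski's inequality gives
$$8\max_l\big\|T^{(l)}-\mathrm{ATE}^{(l)}\big\|_2\ge\frac{Lv^2}{4\sqrt2}.$$
Since $v=\delta/4$, this proves $\sqrt{R_{\rm lin}}\ge cL\delta^2$. ∎
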